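# A Short Proof of the Limit Theory for Distribution Regression Estimators of Structural Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonseparable triangular model, the distribution structural function can be estimated by two distribution regressions followed by an average. Chernozhukov, Fernández-Val, Newey, Stouli and Vella established a functional central limit theorem for this estimator and for its weighted bootstrap. Their proof replaces the estimated control function by a smooth surrogate, and bounds the entropy of classes indexed by such surrogates. This paper gives a proof that needs neither step. Expanding each observation before averaging reduces the effect of the generated regressor to a law of large numbers, and one convexity lemma handles both regressions. The first-stage theory is derived along the way, and the main theorem needs no differentiability of the first-stage coefficients and no density conditions. The argument also corrects the stated covariance of the limit under trimming.

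## 1. Introduction

Control function estimators replace an unobserved regressor by an estimate, and inference must account for the replacement. This is delicate when the estimate comes from distribution regression (DR), because the fitted coefficient function jumps at the observations. Chernozhukov, Fernández-Val, Newey, Stouli and Vella (2020), henceforth CFNSV, treat a three-stage DR estimator of the distribution structural function (DSF). Their main result, Theorem 2, is a functional central limit theorem (FCLT) for this estimator together with a bootstrap FCLT. Results for the quantile and average structural functions (QSF and ASF) follow from it. I give a short proof of that theorem. Numbering and formulas attributed to CFNSV refer to the arXiv version.

The existing proof has several layers. It starts from the DR theory of Chernozhukov, Fernández-Val and Melly (2013). It then uses Theorem 4 of Chernozhukov, Fernández-Val and Kowalski (2015), which constructs a smooth approximation within $o_P(n^{-1/2})$ of the estimated control function. Bracketing bounds give stochastic equicontinuity over an infinite-dimensional class containing the approximation. This property is transferred back to the estimator and combined with an expansion of population moments, once for the second stage and once for the third.

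These layers can be avoided because the last two stages are smooth in everything that is estimated. The indicator $1(Y\le y)$ is not smooth, but it contains no estimated quantity. One can therefore expand observation by observation, before taking any expectation. The expansion absorbs the factor $\sqrt n$ and leaves an ordinary sample average that is linear in the first-stage score process. That process is uniformly close to a step function with a fixed number of steps, and a law of large numbers applies on each step.

The ingredients have precedents. Linearizing sample moments in a first-step estimator is standard; see Newey (1994). The closest idea is that tightness of a rescaled nuisance estimator can replace an entropy bound. It appears in van der Vaart and Wellner (2007, Theorems 2.3 and 3.1), who build on Ghoudi and Rémillard (1998). Their route requires control of empirical processes over classes that change with $n$, which linearizing first makes unnecessary. The step function device is familiar from the differentiation of the Wilcoxon functional (Gill, 1989). The convexity lemma follows Hjort and Pollard (1993), Kato (2009) and the rate argument of CFNSV, with a Hessian comparison from Bach (2010). Among recent papers, Mayer and Wied (2026) develop theory for the derivative of the DSF with a finite-dimensional first stage. Escanciano and Gazzei (2026) study debiased, cross-fitted estimators of finite-dimensional parameters. I know of no earlier proof of the CFNSV theorem other than the original.

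The paper makes three contributions. First, it proves the theorem, including its first stage, from two short lemmas and textbook limit theorems. No function class is indexed by a control function. Second, it drops several assumptions, among them three derivatives of the first-stage coefficients. Third, it corrects the covariance formula, which omits the influence of trimmed observations through the first stage. The bootstrap bands of CFNSV do not use that formula and are unaffected.

Section 2 sets up the model, Section 3 defines the estimators, and Section 4 states the results. The Appendix contains all proofs.

## 2. Modelling Framework

An observation is $A=(Y,X,Z)$, with outcome $Y$, scalar treatment $X$ and exogenous variables $Z$. A subvector $Z_1$ of $Z$ enters the outcome equation. In the triangular model of Imbens and Newey (2009), conditioning on $V=F_X(X\mid Z)$ removes the endogeneity of $X$. Only the reduced form matters below.

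Fix a compact interval $\overline{\mathcal X}$, put $T=1(X\in\overline{\mathcal X})$, and suppose $p_T=P(T=1)>0$. Let $\Lambda$ be the logistic distribution function and $\lambda=\Lambda(1-\Lambda)$ its density. The regressors are built from known transformations:
$$
R=r(Z),\qquad w(x,z_1,v)=p(x)\otimes r_1(z_1)\otimes q(v).
$$
On $\{T=1\}$ put $W_x=w(x,Z_1,V)$ and $\dot W_x=\partial_vw(x,Z_1,V)$, and write $W,\dot W$ for their values at $x=X$. *These vectors and their estimates are set to zero when $T=0$.* The model is
$$
P(X\le x\mid Z)=\Lambda(R'\pi_0(x)),\qquad x\in\overline{\mathcal X}, \tag{2.1}
$$
$$
P(Y\le y\mid X,Z_1,V)=\Lambda(W'\beta_0(y))\ \text{ on }\{T=1\},\qquad y\in\mathcal Y. \tag{2.2}
$$
Here $\mathcal Y\subset\mathbb R$ is any set of thresholds at which (2.2) holds. CFNSV take a compact interval or a finite set.

The target is the trimmed DSF,
$$
G_T(y,x)=E[\Lambda(W_x'\beta_0(y))\mid T=1].
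$$
With $\mathcal Y^+=\mathcal Y\cap[0,\infty)$ and $\mathcal Y^-=\mathcal Y\setminus\mathcal Y^+$, the associated QSF and ASF are
$$
Q_T(\tau,x)=\int_{\mathcal Y^+}1\{G_T(y,x)\le\tau\}\,dy-\int_{\mathcal Y^-}1\{G_T(y,x)\ge\tau\}\,dy, \tag{2.3}
$$
$$
\mu_T(x)=\int_{\mathcal Y}[1(y\ge0)-G_T(y,x)]\,\nu(dy). \tag{2.4}
$$
In (2.3), $\mathcal Y$ is a compact interval. In (2.4), $\nu$ is Lebesgue measure on a compact interval or counting measure on a finite set.

## 3. Estimation and Inference Methods

Given observations $A_1,\dots,A_n$ and weights $e_i\ge0$, write $\mathbb E_n^e[f]=n^{-1}\sum_ie_if_i$. Let $L(D,u)=\log(1+\exp u)-Du$ be the logit loss. The three stages are
$$
\widehat\pi^e(x)\in\arg\min_\pi\mathbb E_n^e\big[L(1(X\le x),R'\pi)\big],
$$
$$
\widehat\beta^e(y)\in\arg\min_\beta\mathbb E_n^e\big[T\,L(1(Y\le y),\widehat W^{e\prime}\beta)\big],
$$
$$
\widehat G^e(y,x)=\mathbb E_n^e\big[T\Lambda(\widehat W_x^{e\prime}\widehat\beta^e(y))\big]\big/\mathbb E_n^e[T].
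$$
The regressors $\widehat W_i^e$ and $\widehat W_{xi}^e$ use $\widehat V_i^e=\Lambda(R_i'\widehat\pi^e(X_i))$ in place of $V_i$. An estimator that is undefined is set to zero; the proof shows that this has vanishing probability. Substituting $\widehat G^e$ into (2.3) and (2.4) gives $\widehat Q^e$ and $\widehat\mu^e$.

Unit weights give the estimators themselves, written without the superscript. Random weights give their bootstrap draws.

## 4. Asymptotic Theory

All functions in the assumptions are taken to be measurable.

**Assumption 1** [Sampling and Weights]. The $A_i$ are i.i.d. copies of $A$. The bootstrap weights are independent of the data and are i.i.d. copies of a variable $e\ge0$ with mean one, variance one, and a finite moment of some order greater than two.

**Assumption 2** [First Stage]. (a) Equation (2.1) holds with $\pi_0$ continuous. (b) $TR$ is bounded and $E\|R\|^2<\infty$. (c) The eigenvalues of $H(x)=E[\lambda(R'\pi_0(x))RR']$ are bounded away from zero on $\overline{\mathcal X}$.

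**Assumption 3** [Second Stage]. (a) Equation (2.2) holds with $\beta_0$ bounded. (b) $p$ is bounded on $\overline{\mathcal X}$ and $Tr_1(Z_1)$ is bounded. The function $q$ is differentiable near the support $\overline{\mathcal V}$ of $V$ given $T=1$, and its derivative is continuous at each point of $\overline{\mathcal V}$. (c) $E[WW']$ is nonsingular.

*Remark 1.* These conditions cover the setting of CFNSV.

- Assumption 1 is their Assumption 3.
- Their Assumption 4 requires three derivatives of $\pi_0$ and a compact trimmed support for $R$. The latter makes $R$ bounded whenever $P(T=1\mid Z)>0$ almost surely. In the remaining degenerate case I read it as including $E\|R\|^2<\infty$, since the first stage uses all observations.
- Assumption 3(b) states their conditions on $w$ factor by factor. As in their proof, these apply at the arguments where the estimator evaluates $w$.
- Their Assumption 5(c) implies Assumption 3(c). It says that the law of $(X,Z_1,V)$ given $T=1$ dominates a product measure under which each factor of $w$ has a positive definite second moment matrix. If $b'W=0$ almost surely, then $b'w=0$ under that measure. A Kronecker product of positive definite matrices is positive definite, so $b=0$.

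The influence functions are built from the first-stage score and a bounded random vector,
$$
s_x(A)=\{1(X\le x)-\Lambda(R'\pi_0(x))\}R,\qquad \kappa=T\lambda(R'\pi_0(X))H(X)^{-1}R.
$$
Products containing $\kappa$ are zero when $T=0$. For a bounded function $d$, define
$$
(Kd)(a)=E[d(A)\,\kappa's_X(a)],
$$
where the expectation is over $A$ and the point $a$ is held fixed. Abbreviate $\Lambda_y=\Lambda(W'\beta_0(y))$ and $\Lambda_{y,x}=\Lambda(W_x'\beta_0(y))$, and define $\lambda_y,\lambda_{y,x}$ in the same way. For the second stage, put
$$
f_y=\{\Lambda_y-1(Y\le y)\}W,\qquad \dot f_y=\{\Lambda_y-1(Y\le y)\}\dot W+\lambda_y\,(\dot W'\beta_0(y))\,W,
$$
$$
g_y=K\dot f_y,\qquad J(y)=E[\lambda_yWW'].
$$
For the third stage, put
$$
h_{y,x}=-E[\lambda_{y,x}W_x]'J(y)^{-1}(f_y+g_y)+K[\lambda_{y,x}\dot W_x'\beta_0(y)],
$$
$$
\varphi_{y,x}=T\{\Lambda_{y,x}-G_T(y,x)\}+h_{y,x}.
$$

The symbol $\rightsquigarrow$ denotes weak convergence. The symbol $\rightsquigarrow_P$ denotes weak convergence given the data, in probability, as defined in Appendix A.1.

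**Theorem 1** [FCLT and Bootstrap FCLT for the Coefficients and the DSF]. *Let Assumptions 1–3 hold.*

*(a) In $\ell^\infty(\mathcal Y)^{\dim W}$,*
$$
\sqrt n(\widehat\beta-\beta_0)\rightsquigarrow J^{-1}\mathbb B,\qquad \sqrt n(\widehat\beta^e-\widehat\beta)\rightsquigarrow_PJ^{-1}\mathbb B,
$$
*where $\mathbb B$ is a tight centered Gaussian process with covariance $E[(f_y+g_y)(f_{\tilde y}+g_{\tilde y})']$.*

*(b) In $\ell^\infty(\mathcal Y\times\overline{\mathcal X})$,*
$$
\sqrt{np_T}(\widehat G-G_T)\rightsquigarrow\mathbb Z,\qquad \sqrt{np_T}(\widehat G^e-\widehat G)\rightsquigarrow_P\mathbb Z,
$$
*where $\mathbb Z$ is a tight centered Gaussian process with covariance $E[\varphi_{y,x}\varphi_{\tilde y,\tilde x}]/p_T$.*

Parts (a) and (b) correspond to Lemma 3 and Theorem 2 of CFNSV. If $\mathcal Y$ is a compact interval on which $Y$ has no atoms given $T=1$, both limits have paths that are uniformly continuous in $y$; see Appendix A.4.

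*Remark 2.* The expression for $h_{y,x}$ in CFNSV misprints the factor $-J(y)^{-1}$. With that factor restored, they state the covariance of $\mathbb Z$ as the conditional covariance of $\Lambda_{y,x}+h_{y,x}$ given $T=1$. Write $t=(y,x)$ and $u=(\tilde y,\tilde x)$. Splitting the expectation according to $T$ gives
$$
\frac{E[\varphi_t\varphi_u]}{p_T}=\operatorname{Cov}(\Lambda_t+h_t,\Lambda_u+h_u\mid T=1)+E[h_t\mid T=1]\,E[h_u\mid T=1]+\frac{E[(1-T)h_th_u]}{p_T}.
$$
Since $Eh_t=0$, the two formulas agree exactly when each $h_t$ vanishes almost surely on $\{T=0\}$. Otherwise the conditional formula understates some variance.

This can happen. Let $X$ be standard logistic, $Z$ constant, $R=1$ and $\overline{\mathcal X}=[-1,1]$. Take $w=v$, $\mathcal Y=\{0\}$ and a binary $Y$ with $P(Y\le0\mid X)=\Lambda(V)$. Put $m_k=E[T\lambda(V)V^k]$. At a point $a$ with treatment below $-1$, we have $f_0(a)=0$ and $\kappa's_X(a)=T(1-V)$. Hence
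$$
h_{0,x}(a)=-\frac{m_1}{m_2}(m_1-m_2)+(m_0-m_1)=m_0-\frac{m_1^2}{m_2},
$$
which is strictly positive by the Cauchy–Schwarz inequality.

The other two structural functions inherit their limits from the DSF.

**Theorem 2** [FCLT and Bootstrap FCLT for the QSF]. *Let Assumptions 1–3 hold, with $\mathcal Y$ a compact interval on which $Y$ has no atoms given $T=1$. Suppose $G_T$ is strictly increasing in $y$ and $\partial_yG_T$ is continuous on $\mathcal Y\times\overline{\mathcal X}$. Fix $\epsilon>0$. Let $\mathcal I$ be the set of $(\tau,x)$ for which $G_T(y,x)=\tau$ has a solution $y^*=y^*(\tau,x)$ at distance at least $\epsilon$ from the endpoints of $\mathcal Y$, with $\partial_yG_T(y^*,x)\ge\epsilon$. Then, in $\ell^\infty(\mathcal I)$,*
$$
\sqrt{np_T}(\widehat Q-Q_T)\rightsquigarrow-\frac{\mathbb Z(y^*,x)}{\partial_yG_T(y^*,x)},\qquad \sqrt{np_T}(\widehat Q^e-\widehat Q)\rightsquigarrow_P-\frac{\mathbb Z(y^*,x)}{\partial_yG_T(y^*,x)}.
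$$

CFNSV do not state the margin at the endpoints. Some such restriction is needed, because $\widehat Q-Q_T$ can take only one sign when $y^*$ is an endpoint.

**Theorem 3** [FCLT and Bootstrap FCLT for the ASF]. *Under Assumptions 1–3, in $\ell^\infty(\overline{\mathcal X})$,*
$$
\sqrt{np_T}(\widehat\mu-\mu_T)\rightsquigarrow-\int_{\mathcal Y}\mathbb Z(y,\cdot)\,\nu(dy),\qquad \sqrt{np_T}(\widehat\mu^e-\widehat\mu)\rightsquigarrow_P-\int_{\mathcal Y}\mathbb Z(y,\cdot)\,\nu(dy).
$$

## Appendix A. Proofs

### A.1. Notation and Standard Facts

The weights are either identically one or as in Assumption 1. Both cases are treated at once, and the superscript $e$ on estimators is dropped until they must be distinguished. Put $\mathbb G_n^e[f]=\sqrt n(\mathbb E_n^e[f]-Ef)$. This is the usual empirical process of the pairs $(e_i,A_i)$, evaluated at $ef$.

The symbols $o_P$ and $O_P$ refer to the joint outer probability of data and weights. *They are uniform in every free index, including $i\le n$.* Since $e_i\ge0$ and $\mathbb E_n^e[1]\to_P1$, weighted averaging preserves these orders. The letters $c$ and $C$ denote positive constants.

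Write $\zeta_n\rightsquigarrow_P\zeta$ if $\sup_F|E^eF(\zeta_n)-EF(\zeta)|\to0$ in outer probability. Here $E^e$ integrates over the weights, and $F$ ranges over the 1-Lipschitz functions bounded by one.

Call a family $\{d_t\}$ *elementary* if each coordinate is a fixed polynomial in finitely many terms of the following kinds:

- fixed bounded functions of $A$;
- constants that are bounded in $t$;
- indicators $1(X\le c_t)$ or $1(Y\le c_t)$;
- functions $\Lambda(U'b_t)$, where $U$ is a fixed vector function of $A$.

We have $\lambda=\Lambda(1-\Lambda)$, and
$$
W_x'\beta_0(y)=U'(p(x)'\otimes I)\beta_0(y)\quad\text{for}\quad U=T\,r_1(Z_1)\otimes q(V).
$$
Hence the following families are elementary:
$$
f_y,\quad\dot f_y,\quad\lambda_yWW',\quad\lambda_{y,x}W_x,\quad\lambda_{y,x}\dot W_x'\beta_0(y),\quad T\{\Lambda_{y,x}-G_T(y,x)\}.
$$
The families $s_x$ and $\lambda(R'\pi_0(x))RR'$ are elementary families multiplied by $R$ and $RR'$, respectively.

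Three standard facts are used. VW stands for van der Vaart and Wellner (1996).

**(F1)** *Let $\{d_t\}$ be elementary and let $\xi$ be a fixed function of $(e,A)$. Then $\{\xi d_t\}$ is Glivenko–Cantelli if $E|\xi|<\infty$, and Donsker if $E\xi^2<\infty$.*

Each kind of term forms a bounded VC-subgraph class, and so has polynomial uniform covering numbers (VW, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Sums and products preserve this property (Pakes and Pollard, 1989, Lemma 2.14). When their parameters vary freely, the classes are pointwise measurable. Theorems 2.4.3 and 2.5.2 of VW then apply, and their conclusions pass to subfamilies.

**(F2)** *The empirical process of a centered Donsker family is asymptotically uniformly equicontinuous in probability for the $L^2(P)$ distance. Finite linear combinations of such families, with coefficients bounded in the index, are Donsker.* (VW, Section 2.1.2, Theorem 2.10.3 and Example 2.10.7.)

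**(F3)** *If $\{\psi_t\}$ is a centered Donsker family and the weights satisfy Assumption 1, then $n^{-1/2}\sum_i(e_i-1)\psi_t(A_i)$ converges, in the sense $\rightsquigarrow_P$, to the Gaussian limit of $n^{-1/2}\sum_i\psi_t(A_i)$.* (VW, Theorem 2.9.6.)

### A.2. Auxiliary Lemmas

The first lemma uses no independence, so it applies equally to observed and generated regressors.

**Lemma 1** [Logit Expansion]. *Let $U_1,\dots,U_n$ be random vectors that may depend on all the data and weights. For $t$ in any index set, let $D_i(t)\in\{0,1\}$ and let $b_0(t)$ be a vector. Suppose that*

*(i) $\max_i\|U_i\|=o_P(\sqrt n)$;*

*(ii) $S_n(t):=\sqrt n\,\mathbb E_n^e[\{D(t)-\Lambda(U'b_0(t))\}U]=O_P(1)$;*

*(iii) $\mathbb E_n^e[\lambda(U'b_0(t))UU']=M(t)+o_P(1)$, where $M(t)$ is symmetric with eigenvalues in $[c,C]$.*

*Then, with probability tending to one, $b\mapsto\mathbb E_n^e[L(D(t),U'b)]$ has a unique minimizer $\widehat b(t)$ for every $t$, and*
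$$
\sqrt n(\widehat b(t)-b_0(t))=M(t)^{-1}S_n(t)+o_P(1).
$$

**Proof.** The function
$$
\mathcal L_t(u)=n\,\mathbb E_n^e\big[L\big(D(t),U'b_0(t)+U'u/\sqrt n\big)\big]
$$
is convex. Its gradient at zero is $-S_n(t)$, and its Hessian is $\mathbb E_n^e[\lambda(U'b_0(t)+U'u/\sqrt n)UU']$. Put
$$
B=1+\sup_t\|S_n(t)\|/c=O_P(1),\qquad\eta=B\max_i\|U_i\|/\sqrt n=o_P(1).
$$
The derivative of $\log\lambda$ is $1-2\Lambda\in[-1,1]$. On the ball $\|u\|\le B$, the Hessian therefore lies between $\exp(-\eta)$ and $\exp(\eta)$ times its value at zero. By (iii) it equals $M(t)+o_P(1)$ there. Thus, uniformly on the ball,
$$
\nabla\mathcal L_t(u)=M(t)u-S_n(t)+o_P(1). \tag{A.1}
$$
On the boundary this gives $u'\nabla\mathcal L_t(u)\ge B(c-o_P(1))$, which is positive for all $t$ with probability tending to one. The minimum over the ball is then attained at an interior point. This point is a global minimizer by convexity, and the only one because the Hessian there is positive definite. Setting (A.1) to zero at this point proves the expansion. ∎

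The second lemma takes the place of the smoothing and entropy arguments. Put $\Delta_i=\sqrt n(\widehat V_i-V_i)$ if $T_i=1$, and $\Delta_i=0$ otherwise.

**Lemma 2** [Averaging the First-Stage Error]. *Under Assumptions 1 and 2, $\Delta_i=O_P(1)$. For every elementary family $\{d_t\}$,*
$$
\mathbb E_n^e[d_t\Delta]=\mathbb G_n^e[Kd_t]+o_P(1),
$$
*and $\{e\,Kd_t\}$ is a centered Donsker family.*

**Proof.** It suffices to treat scalar $d_t$.

*Step 1: the first stage.* Apply Lemma 1 with $U=R$, $D(x)=1(X\le x)$ and $b_0=\pi_0$. Condition (i) follows from $E\|R\|^2<\infty$. By (2.1), $Es_x=0$, so $S_n(x)=\mathbb G_n^e[s_x]$. Conditions (ii) and (iii), with $M=H$, follow from (F1) and Assumption 2. Therefore
$$
\sqrt n(\widehat\pi(x)-\pi_0(x))=H(x)^{-1}S_n(x)+o_P(1).
$$
Since $TR$ is bounded, Taylor's formula for $\Lambda$ gives
$$
\Delta_i=\kappa_i'S_n(X_i)+o_P(1)=O_P(1). \tag{A.2}
$$

*Step 2: replacing the average by an expectation.* For a bounded Borel function $u:\overline{\mathcal X}\to\mathbb R^{\dim R}$, let
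$$
\rho_{n,t}(u)=(\mathbb E_n^e-E)[d_t\,\kappa'u(X)],
$$
where $E$ treats $u$ as fixed. This is linear in $u$, and $|\rho_{n,t}(u)|\le C(1+\mathbb E_n^e[1])\|u\|_\infty$. We show that $\rho_{n,t}(S_n)=o_P(1)$.

For $x<\tilde x$, conditioning on $Z$ gives
$$
E\|s_{\tilde x}-s_x\|^2\le E\big[\|R\|^2\{\Lambda(R'\pi_0(\tilde x))-\Lambda(R'\pi_0(x))\}\big].
$$
The right side is an increment of a continuous function on $\overline{\mathcal X}$. Hence $x\mapsto es_x$ is uniformly continuous in $L^2(P)$.

Fix $\varepsilon>0$. By (F1) and (F2), there are a fixed partition of $\overline{\mathcal X}$ into intervals $I_1,\dots,I_m$ and points $x_k\in I_k$ such that the step function $\bar S_n=\sum_kS_n(x_k)1_{I_k}$ satisfies
$$
\limsup_nP(\|S_n-\bar S_n\|_\infty>\varepsilon)<\varepsilon.
$$
By linearity,
$$
|\rho_{n,t}(S_n)|\le\sum_{k=1}^m\|S_n(x_k)\|\,\big\|(\mathbb E_n^e-E)[d_t\,\kappa\,1(X\in I_k)]\big\|+C(1+\mathbb E_n^e[1])\|S_n-\bar S_n\|_\infty.
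$$
Each of the $m$ summands is $O_P(1)o_P(1)$ by the law of large numbers in (F1). For large $n$, the last term exceeds $3C\varepsilon$ with probability at most $2\varepsilon$. As $\varepsilon$ is arbitrary, $\rho_{n,t}(S_n)=o_P(1)$.

*Step 3: the expectation.* Fubini's theorem and $Es_x=0$ give $E[Kd_t]=0$. Since $S_n(x)=n^{-1/2}\sum_je_js_x(A_j)$, the definition of $K$ yields the exact identity
$$
E[d_t\,\kappa'u(X)]\big|_{u=S_n}=\mathbb G_n^e[Kd_t]. \tag{A.3}
$$
Together with (A.2) and Step 2, this proves the expansion.

Identity (A.3) also expresses $t\mapsto\mathbb G_n^e[Kd_t]$ as the image of $S_n$ under a fixed bounded linear map, defined on the closed subspace of Borel functions in $\ell^\infty(\overline{\mathcal X})^{\dim R}$. By (F1), $S_n$ converges weakly to a tight limit, which must lie in that subspace. By the continuous mapping theorem, its image also converges weakly to a tight limit. This is the Donsker property. ∎

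### A.3. Proof of Theorem 1

*Step 1: the generated regressors.* The set $\overline{\mathcal V}$ is compact. Assumption 3(b), the mean value theorem and $\Delta_i=O_P(1)$ therefore give
$$
\sqrt n(\widehat W_{xi}-W_{xi})=\dot W_{xi}\Delta_i+o_P(1)=O_P(1). \tag{A.4}
$$
Taking $x=X_i$ gives the same expansion for $\widehat W_i$.

*Step 2: the second stage.* Apply Lemma 1 with $U=\widehat W$, $D(y)=1(Y\le y)$ and $b_0=\beta_0$. Observations with $T_i=0$ have $\widehat W_i=0$, so they only add a constant to the criterion.

Condition (i) follows from (A.4) and the boundedness of $W$. Condition (iii), with $M=J$, follows from (A.4) and (F1). The eigenvalue bounds hold because $W$ is bounded, $\lambda_y$ is bounded away from zero, and $E[WW']$ is nonsingular.

For (ii), the map $\omega\mapsto\{\Lambda(\omega'\beta)-D\}\omega$ has second derivatives that are bounded on bounded sets of $(\omega,\beta,D)$. Expand it at each observation using (A.4), and then use $Ef_y=0$ and Lemma 2:
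$$
\begin{aligned}
\sqrt n\,\mathbb E_n^e\big[\{\Lambda(\widehat W'\beta_0(y))-1(Y\le y)\}\widehat W\big]
&=\mathbb G_n^e[f_y]+\mathbb E_n^e[\dot f_y\Delta]+o_P(1)\\
&=\mathbb G_n^e[f_y+g_y]+o_P(1).
\end{aligned}
$$
This is $O_P(1)$ by (F1) and Lemma 2, so (ii) holds. Lemma 1 now gives
$$
\sqrt n(\widehat\beta(y)-\beta_0(y))=-J(y)^{-1}\mathbb G_n^e[f_y+g_y]+o_P(1)=O_P(1). \tag{A.5}
$$

*Step 3: the third stage.* Expand $(\omega,\beta)\mapsto\Lambda(\omega'\beta)$ at each observation, using (A.4) and (A.5):
$$
\begin{aligned}
\mathbb E_n^e[T]\,\sqrt n\,(\widehat G-G_T)(y,x)
&=\sqrt n\,\mathbb E_n^e\big[T\{\Lambda(\widehat W_x'\widehat\beta(y))-G_T(y,x)\}\big]\\
&=\mathbb G_n^e\big[T\{\Lambda_{y,x}-G_T(y,x)\}\big]+\mathbb E_n^e[\lambda_{y,x}W_x]'\sqrt n(\widehat\beta(y)-\beta_0(y))\\
&\qquad+\mathbb E_n^e[\lambda_{y,x}\dot W_x'\beta_0(y)\,\Delta]+o_P(1).
\end{aligned}
$$
Apply (F1) and (A.5) to the second term, and Lemma 2 to the third. The sum becomes $\mathbb G_n^e[\varphi_{y,x}]+o_P(1)$, and each term is $O_P(1)$. Since $\mathbb E_n^e[T]\to_Pp_T$,
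$$
\sqrt{np_T}\,(\widehat G-G_T)(y,x)=p_T^{-1/2}\,\mathbb G_n^e[\varphi_{y,x}]+o_P(1). \tag{A.6}
$$

*Step 4: the limits.* By (F1), (F2) and Lemma 2, $\{e\varphi_{y,x}\}$ is a centered Donsker family for either choice of weights. With unit weights, (A.6) gives the FCLT in (b).

Now restore the superscript, and subtract (A.6) with unit weights from (A.6) with bootstrap weights:
$$
\sqrt{np_T}\,(\widehat G^e-\widehat G)(y,x)=\frac1{\sqrt{np_T}}\sum_{i=1}^n(e_i-1)\varphi_{y,x}(A_i)+r_n(y,x),\qquad\|r_n\|_\infty=o_P(1).
$$
By (F3), the leading term converges to $\mathbb Z$ in the sense $\rightsquigarrow_P$. For every test function $F$, the remainder changes $E^eF$ by at most $E^e[\min(2,\|r_n\|_\infty^*)]$, where the star denotes a measurable cover. The expectation of this bound tends to zero, so the bound is $o_P(1)$ by Markov's inequality. This proves (b). The same argument applied to (A.5) proves (a). ∎

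### A.4. Proof of Theorem 2

The result is an instance of the differentiability of rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010). A direct argument is included for completeness.

*Step 1: continuity in $y$.* For $y<\tilde y$, put $b=\beta_0(\tilde y)-\beta_0(y)$ and $\alpha=P(y<Y\le\tilde y,\,T=1)$. The mean value theorem and $Ef_y=Ef_{\tilde y}=0$ give
$$
c\|b\|^2\le b'E[W(\Lambda_{\tilde y}-\Lambda_y)]=b'E[W1(y<Y\le\tilde y)]\le C\|b\|\alpha.
$$
Thus $\|b\|\le C\alpha$. The functions $f_y+g_y$ and $\varphi_{y,x}$ depend on $y$ only through $\beta_0(y)$, in a Lipschitz manner, and through $T1(Y\le y)$, affinely. Also $\|Kd\|_{L^2(P)}\le C\,E|d|$. Their increments in $y$ therefore have $L^2(P)$ norm at most $C\sqrt\alpha$, uniformly in $x$.

In the absence of atoms, $\alpha\to0$ uniformly as $\tilde y-y\to0$. By (F2) and (A.6), $\mathbb Z_n=\sqrt n(\widehat G-G_T)$ is asymptotically uniformly equicontinuous in $y$, uniformly in $x$, for either choice of weights. A tight Gaussian process has uniformly continuous paths for its $L^2$ distance (VW, Example 1.5.10), so the path continuity stated after Theorem 1 follows as well.

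*Step 2: inversion.* Let $\gamma=\partial_yG_T(y^*,x)\ge\epsilon$ and $B=1+\|\mathbb Z_n\|_\infty/\epsilon=O_P(1)$. With probability tending to one, $y^*+u/\sqrt n\in\mathcal Y$ for all $(\tau,x)\in\mathcal I$ and $|u|\le B$. Uniformly over these values, Step 1 gives
$$
\sqrt n\{\widehat G(y^*+u/\sqrt n,x)-\tau\}=\gamma u+\mathbb Z_n(y^*,x)+o_P(1).
$$
At points of $\mathcal Y$ with $|u|>B$, monotonicity gives $\sqrt n|G_T-\tau|\ge\epsilon B-o_P(1)$. This exceeds $\|\mathbb Z_n\|_\infty$ with probability tending to one, so $\widehat G-\tau$ has the sign of $u$ there.

Hence $\widehat G(\cdot,x)-\tau$ is negative to the left, and positive to the right, of an interval of length $o_P(n^{-1/2})$ around $y^*-\mathbb Z_n(y^*,x)/(\gamma\sqrt n)$. Integrating the indicators in (2.3) gives
$$
\sqrt n(\widehat Q-Q_T)(\tau,x)=-\mathbb Z_n(y^*,x)/\gamma+o_P(1).
$$
Substitute (A.6), and apply Step 4 of Appendix A.3 to the family $-\varphi_{y^*,x}/\gamma$. ∎

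### A.5. Proof of Theorem 3

The differences $\widehat\mu-\mu_T$ and $\widehat\mu^e-\widehat\mu$ are the images of $\widehat G-G_T$ and $\widehat G^e-\widehat G$ under the map
$$
u\mapsto-\int_{\mathcal Y}u(y,\cdot)\,\nu(dy).
$$
Since $\nu$ is finite, this map is linear and bounded on the closed subspace of functions that are Borel in $y$. It is therefore Lipschitz, and it preserves both modes of convergence in Theorem 1(b). ∎
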